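# A Short Correctness Proof for Nonparametric Involutive Markov Chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samplers for universal probabilistic programs are hard to verify, because one step may change the number of random variables. Mak, Zaiser and Ong justify their *nonparametric involutive Markov chain Monte Carlo* (NP-iMCMC) algorithm through an auxiliary chain on recursively defined valid states. We give a direct proof. A move between traces of dimensions $k$ and $\ell$ is accepted or rejected in dimension $\max(k,\ell)$, whichever way it goes, so detailed balance follows from one finite-dimensional change of variables. The proof covers the general hybrid sampler, with discrete variables and involutions that are only differentiable almost everywhere. We also show that, contrary to a lemma of the original paper, its assumptions do not force the algorithm to halt. The target is invariant exactly when the algorithm, started from the target, halts almost surely, and hence whenever it generates a Markov chain at all.

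## 1. Introduction

A program in a universal probabilistic programming language decides at run time how many random values to draw. Its posterior therefore lives on a union of spaces of different dimensions, between which a sampler has to move. The NP-iMCMC algorithm of Mak, Zaiser and Ong (2022), cited below as MZO, automates these moves. It applies an involution to the current state, and lengthens the state until the result describes a complete run of the program.

The main theorem of MZO says that the posterior is invariant for the resulting Markov chain. It appears as the Corollary "Invariant" in their Sec. 3.5 and, for the more general *hybrid* sampler, as the Lemma "Invariant" in their App. B.4.3. The difficulty is that the dimension in which the involution acts is random. MZO define *valid states* by recursion, construct a distribution and a second sampler on them, verify the two stages of that sampler, and return to traces by truncation and a limit. Termination aside, this takes nine propositions and two lemmas.

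**Contributions.** We show that the dimension is no longer random once the dimensions of the two ends of the move are fixed: it is their maximum (Lem. 3). This lets us check detailed balance directly on traces (Sec. 3.4), with no valid states, second sampler, induction or truncation. Beyond basic measure theory, we cite only the change-of-variables formula.

The theorem speaks of the Markov chain generated by the algorithm, which exists only if a step halts almost surely. MZO assert that their assumptions guarantee this, and Sec. 4 gives a counterexample. So the theorem is false if it is read as including that assertion. We prove invariance in every case in which the chain exists, and in all cases if a run that never halts is counted as a rejection.

*The invariance proof is given in full in the main text. The appendix proves a sufficient condition for halting.*

**Notation.** We write $\mathcal N$ for the standard Gaussian and $\mathbf 2:=\{\mathsf T,\mathsf F\}$. The measure with density $p$ w.r.t. $\lambda$ is $p\lambda$, and $\Phi_*\pi$ is the pushforward of $\pi$ by $\Phi$. For measures, $\pi\le\pi'$ means $\pi(C)\le\pi'(C)$ for all $C$. All given sets and maps are assumed measurable.

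## 2. Background

### 2.1. Involutive MCMC

Let $S$ be a finite disjoint union of copies of $\mathbb R^d$, and let $\lambda$ be Lebesgue measure on each copy. Let $\Phi:S\to S$ be an ***involution***, i.e. $\Phi\circ\Phi=\mathrm{id}$. Cut $S$ into finitely many pieces according to the copies containing $s$ and $\Phi s$. We call $\Phi$ ***a.e. differentiable*** if, at every point of a set $D$ with $\lambda(S\setminus D)=0$, it is differentiable relative to the piece containing that point. Put $J:=|\det\nabla\Phi|$ on $D$. The values of $J$ elsewhere will not matter.

The change-of-variables formula (Fremlin, 2001, 263D) states the following. If $C\subseteq\mathbb R^d$ is measurable and $f:C\to\mathbb R^d$ is injective and differentiable relative to $C$ at each point, then $\int_{f(C)}g=\int_C(g\circ f)\,|\det\nabla f|$ for all measurable $g\ge0$. Applied piece by piece, it gives

$$\int_{\Phi(C)}g\,\mathrm d\lambda=\int_C(g\circ\Phi)\,J\,\mathrm d\lambda\qquad\text{for }C\subseteq D.\tag{1}$$

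Given a density $p:S\to[0,\infty)$, involutive MCMC accepts the move from $s$ to $\Phi s$ with probability

$$\alpha(s):=\min\Big\{1,\ \frac{p(\Phi s)\,J(s)}{p(s)}\Big\},\tag{2}$$

with any value in $[0,1]$ where $p(s)=0$. The following fact is classical (see Sec. 5).

**Lemma 1 (Symmetry).** *The measure $m:=\alpha p\lambda$ satisfies $\Phi_*m=m$.*

*Proof.* Let $\pi:=p\lambda$. On $D$, the measures $\pi$ and $\Phi_*\pi$ have densities $p$ and $(p\circ\Phi)J$ by (1), and the density of $m$ is the minimum of the two. Outside $D$, both $\pi$ and $m$ vanish. Hence $m$ is the largest measure below both $\pi$ and $\Phi_*\pi$.

Since $\Phi_*$ preserves order and exchanges these two measures, $\Phi_*m$ also lies below both. So $\Phi_*m\le m$, and applying $\Phi_*$ again gives $m\le\Phi_*m$. ∎

### 2.2. Tree representable functions

A ***trace*** is a finite list of values in $\Omega:=\mathbb R\sqcup\mathbf 2$. The *type* of a value is $\mathbb R$ or $\mathbf 2$. Give $\Omega$ the measure that is $\mathcal N$ on $\mathbb R$ and the fair coin on $\mathbf 2$. The trace space $\mathbb T:=\bigsqcup_L\Omega^L$ carries the sum $\mu_{\mathbb T}$ of the product measures. For $w:\mathbb T\to[0,\infty)$, the traces in $\mathrm{Supp}:=\{w>0\}$ are called *supported*.

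We call $w$ ***tree representable*** if, for any two distinct supported traces,

- neither is a prefix of the other, and
- at the first position where they differ, their entries have the same type.

The weight function of every program has both properties. Execution is deterministic between draws, so the values drawn so far determine whether the program stops and, if not, which sampler it calls next.

An ***entropy*** is an element of $\mathbb E:=\mathbb R\times\mathbf 2$, whose base measure $\mu_{\mathbb E}$ is the product of $\mathcal N$ and the fair coin. A trace $t$ is an ***instance*** of $x\in\mathbb E^L$ if $|t|\le L$ and each entry $t^i$ is one of the two components of $x^i$. Two instances of $x$ cannot have different entries of the same type at the same position. So if $w$ is tree representable, *each entropy vector has at most one supported instance*. This is all that we use of tree representability.

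*Remark.* The second condition is the "type property" of MZO (App. A.5), in the form that programs satisfy. Their wording covers only the case where one of the traces ends at the first difference. That is not enough for the uniqueness on which the definition of their algorithm relies, as the support $(\mathbb R\times\{\mathsf T\})\cup(\{\mathsf T\}\times\mathbb R)$ shows. For real traces the condition is vacuous.

## 3. Nonparametric involutive MCMC

### 3.1. Example: waiting for a positive value

Take the program that draws from $\mathcal N$ until it sees a positive value, and the involution $(x,v)\mapsto(v,x)$. Suppose the current trace is $[0.8]$ and the auxiliary draw is $[-0.5]$. The program does not stop on $[-0.5]$, so the sampler appends fresh values to both lists. After two extensions it might hold

$$\big([0.8,\ 1.1,\ -0.3],\ [-0.5,\ -0.2,\ 0.6]\big),$$

and it then proposes $[-0.5,-0.2,0.6]$.

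For the reverse move, start at $[-0.5,-0.2,0.6]$ and draw $[0.8,1.1,-0.3]$. No extension is needed, and the sampler proposes the prefix $[0.8]$. Both moves are decided in dimension 3, at states that the involution exchanges. We will show that this is what always happens.

### 3.2. State space, target density and assumptions

We work in the hybrid setting of MZO (App. B). Fix strictly increasing maps $\iota_{\mathbb X},\iota_{\mathbb Y}:\mathbb N\to\mathbb N$. The ***states*** of dimension $n$ are the pairs $s=(x,v)$ in

$$\mathbb S_n:=\mathbb E^{\iota_{\mathbb X}(n)}\times\mathbb E^{\iota_{\mathbb Y}(n)}.$$

This is a space as in Sec. 2.1, with one copy of Euclidean space for each choice of the Booleans. Let $\lambda_n$ be its Lebesgue measure, and let $\gamma_n=\varphi_n\lambda_n$ be the product of the base measures. For $j\le n$, the projection $\mathsf{take}_j:\mathbb S_n\to\mathbb S_j$ keeps an initial segment of each component.

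**Target density function.** Let $w$ be tree representable. Let $\mathrm{Supp}_k$ be the set of supported traces of length $\iota_{\mathbb X}(k)$, which are said to have *dimension* $k$. As in MZO, every supported trace has a dimension, and

- **(H1)** $Z:=\int w\,\mathrm d\mu_{\mathbb T}<\infty$;
- **(H2)** $\mu_{\mathbb T}(\mathrm{Supp})=1$.

The ***target*** is $\nu:=Z^{-1}w\,\mu_{\mathbb T}$. The invariance proof needs (H2) only for $Z>0$.

For $s=(x,v)\in\mathbb S_n$, let $\tau(s)$ be the supported instance of $x$, or $\bot$ if there is none. Truncating $x$ removes exactly those instances that no longer fit. So if $\tau(s)\in\mathrm{Supp}_\ell$, then $\ell\le n$ and

$$\tau(\mathsf{take}_j\,s)=\begin{cases}\bot&\text{if }j<\ell,\\ \tau(s)&\text{if }\ell\le j\le n.\end{cases}\tag{3}$$

**Auxiliary kernels.** For each $k$ we are given a probability kernel $K_k$ from $\mathbb E^{\iota_{\mathbb X}(k)}$ to $\mathbb E^{\iota_{\mathbb Y}(k)}$, with density $q_k(x,v)$ w.r.t. the base measure.

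**Involutions.** For each $n$ we are given an a.e. differentiable involution $\Phi_n$ of $\mathbb S_n$. The family satisfies the *projection commutation property*:

- **(H3)** If $s\in\mathbb S_n$ and $\tau(s)\in\mathrm{Supp}_k$, then $\mathsf{take}_j(\Phi_ns)=\Phi_j(\mathsf{take}_j\,s)$ for $k\le j\le n$.

### 3.3. Algorithm

On $\mathbb S_n$ define

$$p_n(s):=\begin{cases}Z^{-1}\,w(\tau(s))\;q_k(\mathsf{take}_k\,s)\;\varphi_n(s)&\text{if }\tau(s)\in\mathrm{Supp}_k,\\ 0&\text{if }\tau(s)=\bot,\end{cases}$$

and let $\alpha_n$ be given by (2) for $p_n$ and $\Phi_n$. The constant $Z$ cancels, and $\alpha_n$ is exactly the acceptance probability of MZO (App. B.3).

> **Hybrid NP-iMCMC.** From the current trace $t_0\in\mathrm{Supp}_k$:
>
> 1. Give each entry of $t_0$ an independent partner of the other type, drawn from $\mathcal N$ or the fair coin. This forms $x_0\in\mathbb E^{\iota_{\mathbb X}(k)}$.
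> 2. Draw $v_0\sim K_k(x_0,\cdot)$. Put $s_k:=(x_0,v_0)$ and $n:=k$.
> 3. While $\tau(\Phi_ns_n)=\bot$, extend $s_n$ to $s_{n+1}\in\mathbb S_{n+1}$ by independent draws from $\mu_{\mathbb E}$, and increase $n$ by one.
> 4. *Propose* $t:=\tau(\Phi_ns_n)$. Return $t$ with probability $\alpha_n(s_n)$, and $t_0$ otherwise.

Let $P(t_0,B)$ be the probability that the run from $t_0$ returns a trace in $B$. Then $h(t_0):=P(t_0,\mathrm{Supp})$ is the probability that it halts.

*Remark.* The plain NP-iMCMC sampler (MZO, Sec. 3.3) is obtained by omitting the Booleans. Then $\Omega=\mathbb E=\mathbb R$, both index maps are the identity, instances are prefixes, and Step 1 sets $x_0:=t_0$. The proof below applies unchanged. It never uses the form of the base densities, so it also allows the other base measures of MZO's Sec. 3.2, with $\mu_{\mathbb T}$ built from that of the parameter component.

### 3.4. Correctness

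Draw all the extensions in advance, whether or not the loop uses them. A run from $t_0\in\mathrm{Supp}_k$ then has a state $s_n$ for every $n\ge k$, with $\tau(s_n)=t_0$ and $\mathsf{take}_j\,s_n=s_j$ for $k\le j\le n$. We write $\mathrm E_{t_0}$ for expectation over these states. We first find the law of $s_n$ for fixed $n$, and then the value of $n$ at which the loop exits.

**Lemma 2 (State density).** *For $k\le n$ and $f:\mathbb S_n\to[0,\infty)$,*

$$\int_{\mathrm{Supp}_k}\mathrm E_{t_0}[f(s_n)]\ \nu(\mathrm dt_0)=\int_{\{\tau\in\mathrm{Supp}_k\}}f\,p_n\,\mathrm d\lambda_n.$$

*Proof.* Let $L:=\iota_{\mathbb X}(k)$ and fix a list $\sigma$ of $L$ types. Each $x\in\mathbb E^L$ splits into its instance $x_\sigma$ with types $\sigma$ and a list of partners. Under this splitting, $\mu_{\mathbb E}^{\otimes L}$ is the product of $\mu_{\mathbb T}$, restricted to traces with types $\sigma$, and the law of the partners in Step 1. So Step 1 carries the part of $\nu$ with types $\sigma$ to the measure with density $w(x_\sigma)/Z$ w.r.t. $\mu_{\mathbb E}^{\otimes L}$.

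Sum over $\sigma$. At each $x$ at most one term is nonzero, namely that of the supported instance, if it has length $L$. Step 2 multiplies the density by $q_k$, and the extensions are drawn from the base measure itself. So the density of $s_n$ w.r.t. $\gamma_n=\varphi_n\lambda_n$ is $Z^{-1}w(\tau(s))\,q_k(\mathsf{take}_k\,s)$ on $\{\tau\in\mathrm{Supp}_k\}$, and zero elsewhere. ∎

**Lemma 3 (Exit dimension).** *Let $t_0\in\mathrm{Supp}_k$, $t\in\mathrm{Supp}_\ell$ and $n:=\max(k,\ell)$. A run from $t_0$ proposes $t$ if and only if $\tau(\Phi_ns_n)=t$, and in that case its loop exits in dimension $n$.*

*Proof.* Either side of the equivalence provides some $N\ge k$ with $\tau(\Phi_Ns_N)=t$, and then $N\ge\ell$ as well. By (H3),

$$\Phi_js_j=\mathsf{take}_j(\Phi_Ns_N)\qquad\text{for }k\le j\le N.$$

By (3), $\tau(\Phi_js_j)$ is therefore $\bot$ when $j<\ell$, and $t$ when $j\ge\ell$. The loop starts at $j=k$, so it exits at $j=n$ and proposes $\tau(\Phi_ns_n)=t$. ∎

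**Theorem 4 (Detailed balance).** *Assume (H1)–(H3). For all $A,B\subseteq\mathrm{Supp}$,*

$$\int_AP(t_0,B)\ \nu(\mathrm dt_0)=\int_BP(t_0,A)\ \nu(\mathrm dt_0).$$

*Proof.* Rejections contribute the same amount to both sides, namely the integral of the rejection probability over $A\cap B$. Let $F(A,B)$ be the contribution of accepted proposals to the left side. We must show that $F(A,B)=F(B,A)$.

By countable additivity we may assume $A\subseteq\mathrm{Supp}_k$ and $B\subseteq\mathrm{Supp}_\ell$. Put $n:=\max(k,\ell)$ and

$$C_{A,B}:=\{s\in\mathbb S_n\mid\tau(s)\in A,\ \tau(\Phi_ns)\in B\}.$$

Then

$$\begin{aligned}F(A,B)&=\int_{\mathrm{Supp}_k}\mathrm E_{t_0}\big[\mathbf 1_{C_{A,B}}(s_n)\,\alpha_n(s_n)\big]\ \nu(\mathrm dt_0)&&\text{(Lem. 3)}\\&=\int_{C_{A,B}}\alpha_n\,p_n\,\mathrm d\lambda_n.&&\text{(Lem. 2)}\end{aligned}$$

The same formula, *with the same $n$*, expresses $F(B,A)$ as the integral over $C_{B,A}$. The involution $\Phi_n$ exchanges $C_{A,B}$ and $C_{B,A}$, and it preserves $\alpha_np_n\lambda_n$ by Lem. 1. ∎

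**Corollary 5 (Invariant).** *Assume (H1)–(H3). Whenever iterating (Hybrid) NP-iMCMC generates a Markov chain, $\nu$ is invariant for that chain. More precisely:*

1. *$\nu P=\nu$ if and only if $h=1$ holds $\nu$-almost everywhere.*
2. *In all cases, $\nu$ is invariant for the Markov kernel $P(t_0,\cdot)+(1-h(t_0))\,\delta_{t_0}$, which counts a run that never halts as a rejection.*

*Proof.* Taking $A=\mathrm{Supp}$ in Thm. 4 gives $(\nu P)(B)=\int_Bh\,\mathrm d\nu$ for all $B$. Both claims follow. ∎

As in MZO's proof, invariance does not include uniqueness. The identity involutions satisfy (H3) and preserve every distribution on $\mathrm{Supp}$.

## 4. Almost sure termination

The Lemma "Almost Sure Termination" of MZO (App. B.4.1) asserts that halting follows from the assumptions. The next example shows that it does not, so the condition in Cor. 5(1) cannot be dropped.

**Example 6 (Shifted swap).** Use the plain sampler on the program of Sec. 3.1. Thus $w(t)=1$ if the last entry of $t$ is its only positive entry, and $w(t)=0$ otherwise. Since $\mu_{\mathbb T}(\mathrm{Supp}_k)=2^{-k}$ for $k\ge1$, (H1) and (H2) hold. Take $q_n=1$ and

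$$\Phi_n(x,v):=(v-c_n,\ x+c_n),\qquad c_n:=(1,2,\dots,n).$$

These are smooth involutions. They act coordinate by coordinate, in a way that does not depend on $n$, so (H3) holds.

From any starting trace, the auxiliary entries $v^1,v^2,\dots$ are independent standard Gaussians. The loop exits only if $v^i>i$ for some $i$. Hence

$$h(t_0)\le\sum_{i\ge1}\Pr[v^i>i]\le\frac12\sum_{i\ge1}e^{-i^2/2}<\frac12\qquad\text{for every }t_0.$$

To locate the gap, let $U_n:=\{s\in\mathbb S_n\mid\tau(s)=\bot\}$. MZO bound $\gamma_n(\Phi_n^{-1}U_n)$ by $\gamma_n(U_n)$, on the ground that $\Phi_n$ is invertible with nonzero Jacobian. In Ex. 6 the first number exceeds $1/2$ and the second is $2^{-n}$. Their strategy does work when such a bound is available.

**Proposition 7 (Termination).** *Assume (H1)–(H3). If $\gamma_n(\Phi_n^{-1}U_n)\to0$, then $h=1$ holds $\nu$-almost everywhere. This is the case if $(\Phi_n)_*\gamma_n\le M\gamma_n$ for a constant $M$ independent of $n$.*

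The swap preserves $\gamma_n$. So for the nonparametric Metropolis–Hastings sampler (MZO, App. E.1), $\nu P=\nu$ holds with no further condition.

## 5. Related work and Conclusion

**Involutive MCMC.** Lem. 1 is not new. Involutive proposals on general spaces were treated by Tierney (1998), and developed into a framework by Neklyudov et al. (2020), Cusumano-Towner et al. (2020) and Andrieu et al. (2020). Theorem 3 of the last paper yields Lem. 1 once the densities are identified. The view of the Metropolis rule as the minimum of a flow and its reverse appears, for finite spaces, in Billera and Diaconis (2001). Cornish and Wang (2026), working categorically, also reduce reversibility of the accepted moves to invariance of a measure under the involution. These results concern a given involution, and do not address the loop of NP-iMCMC.

**Trans-dimensional samplers.** Checking detailed balance for one pair of dimensions at a time, in a common padded space, is the method of Green (1995). There the designer supplies the dimension matching. Lem. 3 shows that (H3) supplies it automatically. Drawing unboundedly many values in advance is also a familiar device: see the stopping-time kernels of Andrieu et al. (2020) and the lazy samplers of Dash et al. (2023) and Crăciun et al. (2026).

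Tree representable functions and trace extension come from Mak et al. (2021). The algorithm, its assumptions and the invariance statement are due to MZO, and the framework is also the subject of Mak's thesis. Our $p_n$ corresponds to the fixed-dimensional state densities of MZO (App. B.4.3). Lem. 3 replaces their inductive proof that involutions preserve valid states. Our comparison is with the proof in MZO, and we know of no shorter earlier one. Their Multiple Step sampler is a different algorithm, outside the theorem considered here.

**Conclusion.** NP-iMCMC satisfies detailed balance because a move and its reverse are decided in the same dimension. This gives invariance whenever the sampler defines a Markov chain. Whether it does is a separate question, which depends on the involutions as well as on the program.

## References

Andrieu, C., Lee, A., and Livingstone, S. A general perspective on the Metropolis–Hastings kernel. arXiv:2012.14881, 2020.

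Billera, L. J. and Diaconis, P. A geometric interpretation of the Metropolis–Hastings algorithm. *Statistical Science*, 16(4):335–339, 2001.

Cornish, R. and Wang, A. Q. A categorical account of the Metropolis–Hastings algorithm. In *LICS*, 2026. arXiv:2601.22911.

Crăciun, M.-N., Ong, C.-H. L., Schrijvers, T., and Staton, S. LazyHMC: Hamiltonian Monte Carlo simulation for lazy, infinite dimensional probabilistic programs. *Proc. ACM Program. Lang.*, 10(ICFP), 2026. arXiv:2608.08588.

Cusumano-Towner, M., Lew, A. K., and Mansinghka, V. K. Automating involutive MCMC using probabilistic and differentiable programming. arXiv:2007.09871, 2020.

Dash, S., Kaddar, Y., Paquet, H., and Staton, S. Affine monads and lazy structures for Bayesian programming. *Proc. ACM Program. Lang.*, 7(POPL), 2023.

Fremlin, D. H. *Measure Theory, Volume 2: Broad Foundations*. Torres Fremlin, 2001.

Green, P. J. Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. *Biometrika*, 82(4):711–732, 1995.

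Mak, C. *Nonparametric Involutive Markov Chain Monte Carlo: a MCMC algorithm for universal probabilistic programming*. Doctoral thesis, University of Oxford.

Mak, C., Zaiser, F., and Ong, L. Nonparametric Hamiltonian Monte Carlo. In *ICML*, 2021. arXiv:2106.10238.

Mak, C., Zaiser, F., and Ong, L. Nonparametric involutive Markov chain Monte Carlo. In *ICML*, PMLR 162:14802–14859, 2022. Section numbers refer to arXiv:2211.01100.

Neklyudov, K., Welling, M., Egorov, E., and Vetrov, D. Involutive MCMC: a unifying framework. In *ICML*, 2020.

Tierney, L. A note on Metropolis–Hastings kernels for general state spaces. *Annals of Applied Probability*, 8(1):1–9, 1998.

## A. Proof of the termination criterion

*Proof of Prop. 7.* Fix $k$. On $\mathbb S_k$, let $g(s):=Z^{-1}w(\tau(s))\,q_k(s)$ if $\tau(s)\in\mathrm{Supp}_k$, and $g(s):=0$ otherwise. By Lem. 2, $\int g\,\mathrm d\gamma_k=\nu(\mathrm{Supp}_k)\le1$.

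A run from $\mathrm{Supp}_k$ that never halts has $s_n\in\Phi_n^{-1}U_n$ for every $n\ge k$. So Lem. 2 gives, for every $R>0$,

$$\int_{\mathrm{Supp}_k}(1-h)\,\mathrm d\nu\ \le\ \int_{\Phi_n^{-1}U_n}g\circ\mathsf{take}_k\ \mathrm d\gamma_n\ \le\ R\,\gamma_n(\Phi_n^{-1}U_n)+\int_{\{g>R\}}g\,\mathrm d\gamma_k.$$

Let $n\to\infty$ and then $R\to\infty$. The left side is zero for each $k$, which proves the first claim.

For the second, apply Lem. 2 with $f=1$, with $q_k=1$, and with the indicator of $\mathrm{Supp}$ in place of $w$. This gives $\gamma_n\{\tau\in\mathrm{Supp}_k\}=\mu_{\mathbb T}(\mathrm{Supp}_k)$ for $k\le n$. By (H2),

$$\gamma_n(\Phi_n^{-1}U_n)\le M\gamma_n(U_n)=M\Big(1-\sum_{k\le n}\mu_{\mathbb T}(\mathrm{Supp}_k)\Big)\longrightarrow0.\qquad∎$$
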